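\documentclass[10pt,letterpaper]{article}

\usepackage[margin=0.75in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\U}{\mathcal{U}}
\newcommand{\bigoh}{\mathcal{O}}
\newcommand{\Zin}{Z_{\mathrm{in}}}
\newcommand{\Zout}{Z_{\mathrm{out}}}
\DeclareMathOperator{\Real}{Re}

\title{How far a walker can be led past targets of finite size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the neural ring model of Strickland and Bernoff, targets are weighted by their visible extent, and simulated walkers are drawn to the nearer of two equal targets. We ask how much of this preference survives among $K$ equal discs. The \emph{reach} of a walker is the distance it gets from its start without touching a target, divided by its initial distance to the nearest one. We consider noise-free tracks that advance along self-consistent headings, start with a nearest target in front, and never have their consensus behind them. If the neural weighting vanishes directly behind the observer, the largest reach is $\exp(\Theta(K))$. If the observer sees in all directions, it lies between $\exp(c\sqrt K)$ and $\exp(C\sqrt K\ln K)$, and it falls to $\exp(\Theta(\ln^2K))$ when occlusion is excluded. We assume a neural density and weighting that do not increase toward the periphery and satisfy mild regularity and positivity conditions. The lower bounds also require a nonuniform weighting or a noise parameter $\beta>2$. They come from widening corridors of small discs, along whose axis the heading never loses stability.
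\end{abstract}

\bigskip
\textbf{Subject:} Mathematical biology, spatial decision-making, neural ring models, visual occlusion, navigation

\section{Introduction}

An animal has no direct access to the positions of the objects around it, and a growing family of movement models therefore begins from the visual field \cite{BasRom2020}. In the spin model of Sridhar et al.\ \cite{Sridhar2021}, each target stimulates a group of neurons, and the groups excite or inhibit one another according to the angles between the targets. Gorbonos, Gov \& Couzin \cite{Gorbonos2024} traced the mean-field trajectories of this model and found self-similar patterns and loops. Their targets are points with groups of equal size, so a distant target counts as much as a close one. Later models restore a dependence on distance by assigning neurons to camera pixels \cite{Wang2026} or by prescribing a coupling that decays \cite{SalCou2026}.

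Our starting point is the model of Strickland \& Bernoff \cite{StrBer2026}, in which the size of a group is the integral of a neural weighting over the visible part of its target. With two equal targets, their simulated walkers are drawn to the nearer one, in contrast to walkers among point targets. They also find that rear vision matters. Under a uniform weighting there is a region in which the near target wins from every initial heading, and this region is lost under a weighting that fades toward the rear. These observations suggest that finite size gives the walker a sense of proximity without any perception of depth.

In this paper, we determine how far that conclusion can be extended to many targets. Put the nearest of $K$ equal discs at distance one. The other $K-1$ can match its apparent size from a distance of about $K$, so one might guess that a walker can be drawn a distance of order $K$ before it touches a target. The true distance exceeds every power of $K$. Under the assumptions of Section \ref{sec:methods}, and leaving aside a uniform weighting at high neural noise ($\beta\le2$), there are three regimes:
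\begin{enumerate}
\item \textbf{No weight directly behind:} the largest distance is $\exp(\Theta(K))$.
\item \textbf{Panoramic vision:} the largest distance is $\exp(K^{1/2+o(1)})$.
\item \textbf{Panoramic vision without occlusion:} the largest distance is $\exp(\Theta(\ln^2K))$.
\end{enumerate}
The examples are exact solutions of the deterministic navigational model, for every speed and turning rate. The upper bounds concern idealized tracks that advance only along self-consistent headings, and they hold for every arrangement of the discs. In the first regime, the upper bound also requires that a nearest target start in front and that the consensus never point behind the walker. We know of no earlier bounds on this distance for neural ring models.

Mathematically, the examples rest on the fact that a long, narrow corridor concentrates its visible extent directly ahead of and behind the observer. For the upper bounds, we compare near and far targets at the moment a track first crosses a circle, and we then average over the radius. Averaging over circles that avoid a given set of points is a classical device in the minimum modulus theory of entire functions \cite{Boas1954}. Occlusion requires a further argument, which shows that the targets guiding a walker outward cannot all hide behind one another.

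\section{Methods}
\label{sec:methods}

\subsection{Target perception and the neural mapping}

We recall the model of \cite{StrBer2026}. A \emph{scene} consists of disjoint closed discs with a common radius $a>0$, centers $Y_k$, and unit signal strength. An observer outside the discs has position $X$ and heading $\Phi$, and sees $Y_k$ at the egocentric angle $\theta_k$. Let $E_k$ be the set of directions in which a ray from $X$ meets disc $k$ before any other. The visible extent, group size and neural angle of this target are
\[
v_k=|E_k|,\qquad G_k=\int_{E_k}\omega(\psi-\Phi)\,d\psi,\qquad u_k=\U(\theta_k),\quad\text{where}\quad \U(\theta)=2\pi\int_0^\theta\mu(\phi)\,d\phi .
\]
We set $Z=\sum_kG_k$ and $\rho_k=G_k/Z$, and we call a target \emph{perceived} if $G_k>0$.

The neural density $\mu$ and weighting $\omega$ are assumed to be even, $2\pi$-periodic, nonnegative, continuous, piecewise $C^1$, and nonincreasing on $[0,\pi]$, with $\int_{-\pi}^\pi\mu=1$. Then $\U$ is concave on $[0,\pi]$, and $\theta\le\U(\theta)\le\pi$ there. Define $\alpha$ by $\U(\alpha)=\pi/2$. We call $|\theta|\le\alpha$ the \emph{excitatory sector} and assume $\omega(\alpha)>0$. We consider two kinds of observer:
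\begin{itemize}
\item A \textbf{rear-blind} observer has $\omega(\pi)=0$.
\item A \textbf{panoramic} observer has $\omega(\pi)>0$, and $\mu(\theta)\ge c(\pi-\theta)$ on $[0,\pi]$ for some $c>0$.
\end{itemize}
In \cite{StrBer2026}, the model of Fig.~2C and the model fitted to fruit flies are rear-blind, while the model of Fig.~2B is panoramic. Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $\mu$, $\omega$ and the noise parameter $\beta>0$.

\subsection{The neural consensus}

Write $s(x)=1/(1+e^{-x})$. A neural consensus $\gamma=Re^{i\Theta}$ is an equilibrium of the Glauber dynamics for the warped cosine kernel,
\begin{equation}
\gamma=\sum_kn_ke^{iu_k},\qquad n_k=\rho_k\,s\!\left(2\beta\Real[\gamma e^{-iu_k}]\right).
\label{eq:consensus}
\end{equation}
The walker moves according to
\begin{equation}
\frac{dX}{dt}=V(\cos\Phi,\sin\Phi),\qquad \frac{d\Phi}{dt}=\kappa R\sin(\Theta/2).
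\label{eq:walker}
\end{equation}
A heading is \emph{self-consistent} (SC) if there is a consensus with $\gamma=R>0$. Equivalently, both of the functions
\[
F_1(R,\Phi)=\sum_k\rho_k\cos u_k\,s(2\beta R\cos u_k)-R,\qquad
F_2(R,\Phi)=\sum_k\rho_k\sin u_k\,s(2\beta R\cos u_k)
\]
vanish. With $e_k=(\cos u_k,\sin u_k)^T$, put
\[
M=\mathrm{Id}-2\beta\sum_k\rho_k\,s'(2\beta R\cos u_k)\,e_ke_k^T,\qquad b_1=\partial_\Phi F_1,\qquad b_2=\partial_\Phi F_2 .
\]
Following \cite[Appendix C.4]{StrBer2026}, an SC-equilibrium is \emph{stable} if
\begin{equation}
M\text{ is positive definite}\qquad\text{and}\qquad M_{11}b_2<M_{21}b_1 .
\label{eq:stable}
\end{equation}
These conditions express linear stability of the neural state and of the heading, with the position held fixed.

\subsection{Tracks and their reach}

As in the mean-field trajectories of \cite{Gorbonos2024} and the stable paths drawn in \cite{StrBer2026}, we treat turning as fast compared with walking. A \emph{track} is a continuous curve $(X,\Phi)$ on a compact time interval, with $X$ avoiding the discs, that consists of finitely many pieces of two types:
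\begin{itemize}
\item On a \textbf{run}, $dX/dt=V(\cos\Phi,\sin\Phi)$ and the heading is self-consistent at all times.
\item In a \textbf{turn}, $X$ is fixed, and at all times $Z>0$ and some consensus has $\Real\gamma\ge0$.
\end{itemize}
Turns allow for the reorientation that follows a bifurcation. We impose no stability requirement on a track. A run is called \emph{stable} if its SC-equilibrium can be chosen stable and continuous in time. A straight run solves \eqref{eq:walker} exactly for every $V$ and $\kappa$.

The \emph{reach} of a track is
\[
\frac{\max_t|X(t)-X(0)|}{\min_k|Y_k-X(0)|}.
\]
Let $L(K)$ be the supremum of the reach over all scenes with at most $K$ targets, of any common radius, and all tracks that start with a nearest target in the excitatory sector. Let $L_0(K)$ be the same supremum, restricted to tracks along which no target hides any part of another.

\subsection{Corridors of targets}
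\label{sec:corridors}

Our examples consist of \emph{gates}. Gate $j$ has two \emph{posts}, located at $(x_j,\pm\chi_jx_j)$ with $x_j=e^{t_j}$. We use three designs.
\begin{enumerate}
\item[(A)] Take $t_j=jh$ and $\chi_j=\chi$ for $0\le j\le J$, where $0<h\le\chi$ are small constants. Each post is one disc.
\item[(B)] Take the same gates, but make each post a row of $J$ discs centered at $(x_j+8an/\chi,\pm\chi x_j)$ for $0\le n<J$.
\item[(C)] Take $t_j=\lambda\ln^2j$ and $\chi_j=2\lambda(\ln j)/j$ for $j_0\le j\le J$, where $\lambda$ is small and $j_0$ is large. Each post is one disc.
\end{enumerate}
The radius $a$ is chosen last. It is small and may depend on $J$. The walker moves along the $x$-axis with $\Phi=0$, from $x_{\rm first}/2$ to $x_J/e$, where $x_{\rm first}$ is the abscissa of the first gate.

\section{Results}

Our main result determines the order of $\ln L$ and $\ln L_0$, up to one logarithmic factor in one case.

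\begin{theorem}
\label{thm:main}
Let $\mu$ and $\omega$ be as in Section \ref{sec:methods}, and suppose that $\omega(\pi)<\omega(0)$ or $\beta>2$. The following hold for all sufficiently large $K$.
\begin{enumerate}
\item[(a)] For a rear-blind observer, $\ cK\le\ln L_0(K)\le\ln L(K)\le CK$.
\item[(b)] For a panoramic observer, $\ c\sqrt K\le\ln L(K)\le C\sqrt K\ln K$.
\item[(c)] For a panoramic observer, $\ c\ln^2K\le\ln L_0(K)\le C\ln^2K$.
\end{enumerate}
Each lower bound is attained by one straight, stable run that starts with every target in the excitatory sector. The upper bounds also hold for a uniform weighting with $\beta\le2$.
\end{theorem}

The lower bounds are proved in Appendices \ref{app:stability} and \ref{app:corridors}, and the upper bounds in Appendix \ref{app:upper}. Only the upper bound in (a) uses the restrictions on turns and on the initial heading.

The three regimes differ in what happens to the targets that the walker has already passed. Near the walker, a narrow corridor contributes about equal visible extent in front and behind, and much less at the sides. The gates far behind, however, all lie at about the same distance, so their contribution grows with their number. A rear-blind observer discounts them. It can therefore be led on by a fixed number of targets for each doubling of the distance, as in design (A).

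A panoramic observer continues to perceive these gates, and lateral inhibition can overcome only a bounded excess of rear over frontal input. Without occlusion, the gates must therefore become more frequent as the walker proceeds, as in design (C). With occlusion, each post can be a row that looks like $J$ discs while the walker is near it and closes up to a single disc when seen end-on from far away. All of the old posts together then weigh no more than a few fresh gates. This is design (B), which uses about $2J^2$ discs to gain a distance exponential in $J$.

Stability of the heading does not mean that the axis attracts neighboring paths. Nevertheless, when the observer has a blind spot of positive width, long excursions are not confined to the axis.

\begin{theorem}
\label{thm:offaxis}
Suppose that $\omega$ vanishes on a neighborhood of $\pi$, and let $0<\nu<1$. There is a constant $c>0$, which also depends on $\nu$, with the following property. For all large $K$, there is a corridor of design (A) with at most $K$ targets such that, whenever $1\le D\le e^{cK}$ and $|y_0|\le cD^{-\nu}$, a stable run of reach at least $D$ starts from $(1/2,y_0)$.
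\end{theorem}

If $y_0$ is drawn uniformly from the fixed interval $[-c,c]$, the probability of such a run is at least $D^{-\nu}$. The mean reach is thus also exponential in $K$. Theorem \ref{thm:offaxis} applies to the density and weighting fitted to fruit flies in \cite{StrBer2026}.

\section{Conclusions}

Weighting targets by visible extent does not by itself keep a walker close to its nearest option. Under the hypotheses of Theorem \ref{thm:main}, no choice of density, weighting or neural noise gives a polynomial bound on the reach. Rear vision, whose effect on two targets was observed in \cite{StrBer2026}, changes the order of growth for many targets, and occlusion removes much of its benefit. The upper bounds use the coupling only through a positive lower bound on $n_k/\rho_k$. They therefore hold for any bounded kernel with the same readout $\gamma$, whatever its rank.

These results are asymptotic, and we have not optimized the constants. The examples show how far a walker travels before its first contact, and do not identify the target it finally takes. We have not proved upper bounds for noisy walkers or for a finite turning rate. It also remains to remove the factor $\ln K$ in Theorem \ref{thm:main}(b), and to find the order of growth for a uniform weighting with $\beta\le2$.

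\appendix

\section{Stability of a Heading: Targets Ahead and Behind}
\label{app:stability}

In this appendix we verify \eqref{eq:stable} when nearly all of the visual input lies close to the line of travel. Define
\[
m(\beta)=\max_{R\ge0}\,[\,s(2\beta R)-R\,].
\]
Since $s(0)=1/2$ and $s'(0)=1/4$, we have $m(\beta)\ge1/2$, with strict inequality when $\beta>2$.

\begin{lemma}
\label{lem:stable}
For each $p_*<m(\beta)$ there is $\delta>0$ with the following property. Suppose that $Z>0$ and, with sums taken over perceived targets,
\begin{equation}
\sum_kv_k|\sin\theta_k|\le\delta Z,\qquad p\equiv\sum_{|\theta_k|>\pi/2}\rho_k\le p_* .
\label{eq:foreaft}
\end{equation}
Then the largest root $R$ of $F_1$ is positive and simple. It is a stable SC-equilibrium if either (i) the scene is symmetric about the line of travel, or (ii) $F_2=0$ at this root and $\sum_kv_k\le2Z/\omega(0)$.
\end{lemma}

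\begin{proof}
Since $\rho_k\le\omega(0)v_k/Z$, every Lipschitz function $f$ on the circle satisfies
\[
\sum_k\rho_kf(\theta_k)=(1-p)f(0)+pf(\pi)+\bigoh(\delta).
\]
Using $s(x)+s(-x)=1$, we obtain, uniformly for $0\le R\le1$,
\[
F_1=s(2\beta R)-p-R+\bigoh(\delta),\qquad M_{21}=\bigoh(\delta),\qquad M_{22}=1+\bigoh(\delta).
\]
Put $c_*=(m(\beta)-p_*)/2$. For small $\delta$, the function $F_1$ exceeds $c_*$ somewhere in $[0,1]$, and it is negative for $R\ge1$. Each of its terms is concave on $R\ge0$, and $\partial_RF_1=-M_{11}\ge-1$. Its largest root therefore has $R\ge c_*$ and $M_{11}\ge c_*$. It follows that $M$ is positive definite there.

Next, $G_k$ is $C^1$ in $\Phi$ and $|\partial_\Phi G_k|\le Cv_k$. As $G_k\ge0$, this derivative vanishes for targets that are not perceived. Also $|\sin u_k|\le C|\sin\theta_k|$, so the terms of $\partial_\Phi(ZF_2)$ that contain $\partial_\Phi G_k$ sum to $\bigoh(\delta Z)$. For every $R\in[0,1]$, the remaining terms give
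\begin{align}
\frac{\partial_\Phi(ZF_2)}{Z}&=-(1-p)\,\U'(0)\,s(2\beta R)+p\,\U'(\pi)\,s(-2\beta R)+\bigoh(\delta)\nonumber\\
&\le-\U'(0)\,[\,s(2\beta R)-p\,]+\bigoh(\delta),
\label{eq:stiff}
\end{align}
because $\U'(\pi)\le\U'(0)$. At the root of $F_1$, the bracket equals $R+\bigoh(\delta)$. If $F_2=0$ there, the left side is $b_2$, and so $b_2\le-c_*\U'(0)/2$.

In case (i) we have $F_2=M_{21}=0$, and \eqref{eq:stable} follows. In case (ii) we have $|b_1|\le C$, so $M_{21}b_1=\bigoh(\delta)$ and \eqref{eq:stable} again holds for small $\delta$.
\end{proof}

\section{The Corridors: Lower Bounds on the Reach}
\label{app:corridors}

Let $q=\omega(\pi)/\omega(0)$. The hypothesis of Theorem \ref{thm:main} gives $q/(1+q)<m(\beta)$. Fix $\varepsilon>0$ with
\[
p_*=\frac{q+\varepsilon}{1+q+\varepsilon}<m(\beta),
\]
take $\delta$ from Lemma \ref{lem:stable}, and set $\lambda=\varepsilon/8$. The second condition in \eqref{eq:foreaft} now says that the total group size behind the observer is at most $q+\varepsilon$ times the total in front. We verify both conditions along the axis of each corridor.

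\subsection{The view from the axis}
\label{app:axis}

Place the observer at $(x,0)$, where $x_{\rm first}/2\le x\le x_J/e$. In design (C), define the real number $i>1$ by $\lambda\ln^2i=\ln x$, and set $h=\chi=2\lambda(\ln i)/i$. In all designs put
\[
\Lambda=\ln(1/\chi),\qquad \xi_j=t_j-\ln x,\qquad d_j=\sqrt{(e^{\xi_j}-1)^2+\chi_j^2e^{2\xi_j}} .
\]
The posts of gate $j$ are at distance $xd_j$, and their egocentric angles $\pm\theta_j$ satisfy $\sin\theta_j=\chi_je^{\xi_j}/d_j$. Below, $o(1)$ refers to the limit $\chi\to0$, or $j_0\to\infty$ in design (C), and is uniform in $h$, $J$ and $x$.

We record two facts about design (C). For $|\xi_j|\le1$ we have $j/i=1+o(1)$, so $\chi_j$ and $t_{j+1}-t_j$ both equal $(1+o(1))h$. Also, for large real $j$, the function $\chi_j$ decreases and $\chi_jx_j$ increases.

In every design, $\cot\theta_j=(x_j-x)/(\chi_jx_j)$ is strictly increasing in $j$. Behind the observer this follows from the growth of $\chi_jx_j$, and in front it follows from the form $(1-x/x_j)/\chi_j$. For fixed $J$ and small $a$, distinct posts therefore never overlap in view. In particular, designs (A) and (C) have no occlusion along the run.

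A gate of two single discs has visible extent asymptotic to $4a/(xd_j)$ as $a\to0$. We measure extents in units of $4a/(hx)$ and call the limiting value $h/d_j$ the \emph{mass} of the gate. For fixed $J$, the extents and group sizes in these units converge uniformly along the run. It is therefore enough to establish \eqref{eq:foreaft}, with a margin, in the limit. We divide the gates into five groups.
\begin{itemize}
\item \textbf{Far front}, $\xi_j>1$. The mass is at most $2h\sum e^{-\xi_j}=\bigoh(1)$. In design (C), this uses $\xi_j\ge hi\ln(j/i)$ and
\[
h\sum_{j>i}(j/i)^{-hi}\le h+\frac{hi}{hi-1},\qquad hi=2\lambda\ln i\to\infty .
\]
\item \textbf{Near front}, $\Lambda\chi\le\xi_j\le1$. Here $d_j=(1+o(1))|e^{\xi_j}-1|$. If the first gate has $\xi_j\le\Lambda\chi$, comparison with $\int_{\Lambda\chi}^1d\xi/(e^\xi-1)$ shows that the mass is $(1+o(1))\Lambda$.
\item \textbf{Sides}, $|\xi_j|<\Lambda\chi$. Here $d_j\ge c(|\xi_j|+\chi)$. Since $h\le\chi$, the mass is $\bigoh(\ln\Lambda)$.
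\item \textbf{Near rear}, $-1\le\xi_j\le-\Lambda\chi$. As for the near front, the mass is at most $(1+o(1))\Lambda$.
\item \textbf{Far rear}, $\xi_j<-1$. Each gate has mass at most $2h$, and $\sin\theta_j\le2\chi_je^{\xi_j}\le2\chi$.
\end{itemize}
Outside the side group, $\sin\theta_j=\bigoh(1/\Lambda)$.

If the first gate has $\xi_j>\Lambda\chi$, only the front groups are present, and \eqref{eq:foreaft} holds with $p=0$ for small $\chi$. This includes the starting point, where all targets lie in the excitatory sector. Otherwise, the front groups have total group size at least $(\omega(0)-o(1))\Lambda$. The sides and near rear have total group size at most $(\omega(\pi)+o(1))\Lambda$. These four groups contribute $\bigoh(\ln\Lambda)$ to $\sum v_k|\sin\theta_k|$. Only the far rear remains to be estimated.

\subsection{The gates far behind}

\paragraph{Design (A), rear-blind observer.} Since $\omega$ is Lipschitz and $\omega(\pi)=0$, the far rear gates have $\omega(\theta_j)\le C\sin\theta_j$. Their contributions to the group size and to $\sum v_k|\sin\theta_k|$ are both at most $C\sum h\chi e^{\xi_j}=\bigoh(\chi)$.

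\paragraph{Design (B).} Consecutive discs of a row are displaced across the line of sight by $(8a/\chi)\sin\theta_j$. As $a\to0$, the visible extent of the row, divided by that of a single disc, tends to
\[
1+(J-1)\min\{1,\,4\sin\theta_j/\chi\}.
\]
For $\xi_j\ge-1$ we have $d_je^{-\xi_j}\le e-1+\chi<2$. Hence $\sin\theta_j>\chi/2$, and the factor is $J$. For $\xi_j<-1$ the factor is at most $1+8Je^{\xi_j}$. After dividing all extents by $J$, the estimates for the first four groups are unchanged, and the far rear has mass at most
\[
\sum_{\xi_j<-1}2h\left(\frac1J+8e^{\xi_j}\right)=\bigoh(1).
\]

\paragraph{Design (C).} There are at most $i$ gates in the far rear. Their mass is at most $2hi=(4\lambda+o(1))\Lambda$, so they contribute $\bigoh(1)$ to $\sum v_k|\sin\theta_k|$. The ratio of rear to frontal group size is at most $q(1+4\lambda)+o(1)$, which is less than $q+\varepsilon$.

\medskip
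In each case we fix $\chi$ small, or $j_0$ large, independently of $J$, and then take $a$ small. Condition \eqref{eq:foreaft} holds along the whole segment. By Lemma \ref{lem:stable}(i), the largest root of $F_1$ is a stable SC-equilibrium. It varies continuously because it is a simple root of a concave function. The segment is thus a stable run.

The nearest target is initially at distance at most $x_{\rm first}$, so the reach is at least $x_J/(ex_{\rm first})-1/2$. Its logarithm is at least $hJ-\bigoh(1)$ in designs (A) and (B), which use $2(J+1)$ and $2J(J+1)$ discs. It is at least $\lambda\ln^2J-\bigoh(1)$ in design (C), which uses at most $2J$ discs. This proves the three lower bounds of Theorem \ref{thm:main}.

\subsection{Starting off the axis}

We now prove Theorem \ref{thm:offaxis}. We use design (A) and write the position as $(x,zx)$. All posts have $d_j\ge c\chi$. For $|z|,|\Phi|\le\eta\ll\chi$, angles therefore differ from their values on the axis by $\bigoh(\eta/\chi)$, and distances differ by a factor $1+\bigoh(\eta/\chi)$. The posts lie on the boundary of a convex wedge containing the observer, so they still do not overlap for small $a$.

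Fix $\chi$ small, and then $\eta$ small independently of $h$ and $J$. Both rear groups lie in the blind spot. The estimates of Appendix \ref{app:axis} give \eqref{eq:foreaft} with $p\le1/8$, and they give $\sum v_k\le2Z/\omega(0)$ over perceived targets. Substitute the largest root of $F_1$ into $F_2$. By Lemma \ref{lem:stable}(ii), each zero of the resulting function of $\Phi\in[-\eta,\eta]$ is a stable SC-equilibrium. The derivative at such a zero is $(M_{11}b_2-M_{21}b_1)/M_{11}<0$. There is therefore at most one zero, and it depends continuously on position wherever it exists.

To locate it, fix any $R\in[0,1]$ and put $g(\theta)=\omega(\theta)\sin\U(\theta)\,s(2\beta R\cos\U(\theta))$. As $a\to0$, the quantity $(hx/2a)ZF_2$ converges uniformly to
\[
T_h(z,\Phi)=h\sum_{j,\pm}\frac{g(\psi_\pm(\xi_j)-\Phi)}{d_\pm(\xi_j)},
\]
where $d_\pm(\xi)$ and $\psi_\pm(\xi)$ are the polar coordinates of $(e^\xi-1,\ \pm\chi e^\xi-z)$. By symmetry, $T_h(0,0)=0$. Direct differentiation gives $|d\psi_\pm/d\xi|=|\sin\psi_\pm-z\cos\psi_\pm|/d_\pm$. The integral corresponding to this Riemann sum is therefore
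\[
T_0(z,\Phi)=\int_{\psi_0<|\psi|<\pi}\frac{g(\psi-\Phi)}{|\sin\psi-z\cos\psi|}\,d\psi,\qquad\psi_0=\arctan\chi .
\]
Its gradient is continuous, uniformly in $R$. Integration by parts shows that the gradient at the origin is $(2I,\,-2(I-I_0))$, where
\[
I=\int_{\psi_0}^\pi\frac{g(\psi)\cos\psi}{\sin^2\psi}\,d\psi\ge c\Lambda,\qquad I_0=\frac{g(\psi_0)}{\sin\psi_0}=\bigoh(1).
\]
The lower bound on $I$ holds because $g(\psi)\ge c\psi$ on $[0,\alpha]$ and $g$ vanishes near $\pi$.

Suppose that $e\le x\le e^{hJ/2}$, so that the gates cover $-1\le\xi\le hJ/2$. The summand and its $(z,\Phi)$-gradient vanish for $\xi<-1$ and decay like $e^{-\xi}$. They are piecewise continuous in $\xi$ with a bounded number of jumps, since $\psi_\pm$ is monotone. The almost everywhere defined gradient of the Lipschitz function $T_h$ thus converges uniformly to that of $T_0$ as $h\to0$ and $hJ\to\infty$. After reducing $\eta$, fixing $h$ small and taking $J$ large, we have
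\[
|T_h(z,\Phi)-2Iz+2(I-I_0)\Phi|\le|z|+|\Phi| .
\]
Set $\zeta=e^{-hJ}$. If $\chi$ was chosen to make $\nu\Lambda$ large, then $T_h$ is negative at $\Phi=(1+\nu/2)(|z|+\zeta)$ and positive at the opposite heading, provided these headings lie in $[-\eta,\eta]$.

For $1/2\le x\le e$, we have $|\partial_zT_h|\le C_1$, and \eqref{eq:stiff} gives $\partial_\Phi T_h\le-c_1$. These constants are independent of $J$. The same signs therefore hold at $\Phi=\pm C_2(|z|+\zeta)$ for a suitable $C_2\ge2$.

All of these signs are strict and hold for every $R\in[0,1]$. By compactness they persist for $F_2$ when $a$ is small. We obtain a continuous field of stable headings on the region $1/2\le x\le e^{hJ/2}$, $C_2(|z|+\zeta)\le\eta$. Any solution of $dy/dx=\tan\Phi$ in this region is a stable run.

Along such a solution, $|z|\le C_3(|y_0|+\zeta)$ up to $x=e$. Afterward $|dy/dx|\le(1+\nu)(|z|+\zeta)$ for small $\eta$, so that $x\,d|z|/dx\le\nu|z|+2\zeta$. Hence
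\[
|z|\le C_4(|y_0|+\zeta)\,x^\nu ,
\]
with $C_4$ independent of $J$. If $2D\le e^{hJ/2}$ and $|y_0|\le cD^{-\nu}$ with $c$ small, the solution remains in the region until $x=2D$. The nearest target is initially at distance at most one, so the reach is at least $D$. This proves Theorem \ref{thm:offaxis}.

\section{Arbitrary Scenes: Upper Bounds on the Reach}
\label{app:upper}

Consider a track of reach $e^S$ in a scene of at most $K$ targets, where $K\ge2$. Place its start at the origin and scale so that $\min_k|Y_k|=1$. Then $a<1$. We write $\ell_k=\ln|Y_k|$ and $r=e^t$, so that $t$ now denotes a logarithmic radius.

We use three elementary facts. A disc at distance $d$ subtends an arc of length between $2a/d$ and $\pi a/d$. Every consensus has $|\gamma|\le1$, so
\begin{equation}
s(-2\beta)\,\rho_k\le n_k\le\rho_k .
\label{eq:active}
\end{equation}
Finally, when a track first meets the boundary of an open convex set containing the origin, it is on a run. Its heading is then self-consistent and points into the closed outer half-plane of any supporting line at that point.

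\subsection{Crossing a circle}

Fix a large constant $A\ge2$. At radius $r$, call a target \emph{inner} if $|Y_k|\le r/A$ and \emph{outer} otherwise. Let $\Zin$ and $\Zout$ be the corresponding sums of group sizes.

\begin{lemma}
\label{lem:circle}
When the track first reaches $|X|=r$, we have $\Zin\le C\Zout$.
\end{lemma}

\begin{proof}
The origin is seen at an angle $\theta_0$ with $|\theta_0|\ge\pi/2$, so $\cos\U(\theta_0)\le0$. Inner centers lie within $\arcsin(1/A)$ of this direction. For large $A$ they satisfy $\cos(u_k-\U(\theta_0))\ge1/2$. By \eqref{eq:consensus} and \eqref{eq:active},
\[
0\ge R\cos\U(\theta_0)=\sum_kn_k\cos(u_k-\U(\theta_0))\ge\frac{\frac12s(-2\beta)\Zin-\Zout}{Z}.\qedhere
\]
\end{proof}

\subsection{The rear-blind observer}

For $\ln A\le t\le S$, define
\[
Q(t)=\sum_{\rm outer}\min\{1,\,e^{t-\ell_k}\}.
\]
We claim that $Q(t)\ge c$. Each target contributes at most $1+\ln A$ to $\int Q\,dt$, so the claim gives $S\le CK$.

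To prove the claim, suppose that $Q(t)<1/2$, and follow the track until it first reaches radius $r$. Every outer center has $|Y_k|>2r$, so $\Zout\le CQ(t)\,a/r$ throughout. The closed ball of radius $r$ contains the observer and the inner discs and misses the outer discs. No outer disc can therefore hide an inner one. Thus $\Zin$ is the integral of the weighting over the union of the inner arcs, and it is continuous along the track.

Choose $\alpha'>\alpha$ with $\omega(\alpha')>0$. By concavity, $\U(\alpha')>\pi/2$. We may assume $1/(2A)\le\alpha$. At each time, one of two cases occurs.
\begin{enumerate}
\item Some inner center has $|\theta_k|\le\alpha'$. Its arc contains an interval of length $a/(2r)$ inside $[-\alpha',\alpha']$, so $\Zin\ge\omega(\alpha')\,a/(2r)$.
\item Every inner center has $\cos u_k\le\cos\U(\alpha')<0$. Since some consensus has $\Real\gamma\ge0$, \eqref{eq:active} gives $\Zin\le C\Zout\le CQ(t)\,a/r$.
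\end{enumerate}
The first case holds at the start, and Lemma \ref{lem:circle} gives the estimate of the second case at the end. If $Q(t)$ were below a suitable constant, these two ranges of $\Zin$ would be separated by a gap, contradicting continuity. This proves the claim and the upper bound in Theorem \ref{thm:main}(a).

\subsection{The panoramic observer without occlusion}

From here on the observer is panoramic, so $\omega(\pi)v_k\le G_k\le\omega(0)v_k$. At the first crossing of radius $r$, let $N(t)$ be the largest number of inner targets whose arcs do not overlap. Each of these arcs has length at least $a/r$, so $\sum_kv_k\ge N(t)\,a/r$. An outer center is at distance at least $\bigl|r-|Y_k|\bigr|$ from the observer. Lemma \ref{lem:circle} therefore yields
\begin{equation}
N(t)\le CB(t),\qquad B(t)=\sum_{\rm outer}\frac1{|1-e^{\ell_k-t}|}.
\label{eq:NB}
\end{equation}

Let $\mathcal T$ be the set of $t\in[\ln A,S]$ whose distance from every $\ell_k$ is at least $1/K$. It omits a set of measure at most two. The $k^{th}$ term of $B$ has integral at most $C\ln K$ over the part of $\mathcal T$ where $|t-\ell_k|\le\ln A$. For $t<\ell_k-\ln A$, that term is at most $2e^{t-\ell_k}$. In particular,
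\begin{equation}
\int_{\mathcal T}B\,dt\le CK\ln K .
\label{eq:intB}
\end{equation}
Both \eqref{eq:NB} and \eqref{eq:intB} hold whether or not there is occlusion.

Now suppose that there is none, so that $N(t)$ counts all inner targets. Define
\[
W(t)=\sum_k\min\{1,e^{t-\ell_k}\},\qquad\text{so that}\qquad W'(t)=\sum_{\ell_k>t}e^{t-\ell_k}\quad\text{almost everywhere}.
\]
Comparing terms gives $W\le N+B\le CB$. For $t\ge0$ we have $1\le W\le K$. If the targets are ordered by distance from the origin, then $W(t)\ge k/A$ for $t\ge\ell_k-\ln A$. Splitting each term of $B$ as above, we find
\[
c\,(S-\ln A-2)\le\int_{\mathcal T}\frac BW\,dt\le C\ln K\sum_{k=1}^K\frac Ak+2\int_0^S\frac{W'}W\,dt\le C\ln^2K .
\]
This is the upper bound in Theorem \ref{thm:main}(c).

\subsection{The panoramic observer with occlusion}

With occlusion, we need a different lower bound on $N(t)$. We first show that a walker cannot cross a line without sufficient input from the far side.

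\begin{lemma}
\label{lem:halfplane}
Suppose that a self-consistent heading at $X$ points into a closed half-plane $H$ whose boundary passes through $X$. For $Y_k\notin H$, let $\phi_k\in(0,\pi/2]$ be the angle between $Y_k-X$ and that boundary. Then
\[
\sum_{Y_k\notin H}v_k\phi_k^2\le C\sum_{Y_k\in H}v_k .
\]
\end{lemma}

\begin{proof}
The egocentric directions that leave $H$ form an arc $(\eta,\eta+\pi)$ with $0\le\eta\le\pi$. Its image under $\U$ has length $2\pi-\U(\pi-\eta)-\U(\eta)\le\pi$. The lower bound on $\mu$ shows that $\U$ increases by at least $c\phi^2$ over any interval of length $\phi\le\pi/2$. Hence $\sin(u_k-\U(\eta))\ge c\phi_k^2$ when $Y_k\notin H$. The result follows from \eqref{eq:active} and
\[
\sum_kn_k\sin(u_k-\U(\eta))=-R\sin\U(\eta)\le0.\qedhere
\]
\end{proof}

Next we show that the targets which lead a walker outward cannot all lie near one line.

\begin{lemma}
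\label{lem:strip}
Let $P=C_0K$, where $C_0$ is a sufficiently large constant, and let $w\ge100$. Suppose that the track reaches radius $P^7w$. Then, for every line through the origin, some center with $|Y_k|\le P^7w$ lies at distance greater than $w$ from the line.
\end{lemma}

\begin{proof}
Take the line as the horizontal axis. Call a center \emph{local} if $|Y_k|\le P^7w$, and suppose that all local centers lie within $w$ of the axis. Let $Y_1$ be a center with $|Y_1|=1$. Order the local centers by abscissa, and take the maximal block containing $Y_1$ in which consecutive gaps are less than $Pw$. Let $x_-\le x_+$ be its extreme abscissae. The rectangle
\[
\Omega=(x_--2w,\ x_++2w)\times(-2w,\ 2w)
\]
contains the origin and $Y_1$, and has diameter at most $KPw+8w\le P^2w$. The track therefore meets its boundary, first at a point $X$. Every center is at distance at least $w$ from $X$, and every nonlocal center is at distance at least $P^7w/2$. We apply Lemma \ref{lem:halfplane} to the outer half-plane $H$ of a side containing $X$.

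\emph{A vertical side.} Say that it is the right side. Every center in $H$ is at distance at least $(P-2)w$ from $X$, so
\[
\sum_{Y_k\in H}v_k\le\frac{\pi Ka}{(P-2)w}.
\]
A local center with abscissa $x_+$ is within $4w$ of $X$, and its direction makes an angle of at least $\arctan(2/3)$ with the side. Its arc has length at least $a/(2w)$. Any disc that is visible within this arc has its center within an angle $2\arcsin(a/w)$ of that direction. Such a center lies outside $H$ and has $\phi_k\ge1/2$. Thus $\sum_{Y_k\notin H}v_k\phi_k^2\ge a/(8w)$, which contradicts Lemma \ref{lem:halfplane} for large $C_0$.

\emph{A horizontal side.} Now $H$ contains only nonlocal centers, so
\[
\sum_{Y_k\in H}v_k\le\frac{2\pi Ka}{P^7w}.
\]
The arc of the disc at $Y_1$ has length at least $2a/(P^2w)$. Any disc that is visible within this arc has its center within $P^2w+2a\le2P^2w$ of $X$. That center is local, so it lies outside $H$ at distance at least $w$ from the boundary of $H$. It therefore has $\phi_k\ge1/(2P^2)$. Thus $\sum_{Y_k\notin H}v_k\phi_k^2\ge a/(2P^6w)$, which is again a contradiction for large $C_0$.
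\end{proof}

We now bound $N(t)$. Let $X$ be the first crossing of radius $r=e^t$, and put $w_n=100P^{8n}$. For each $n\ge0$ with $w_{n+1}\le r$, apply Lemma \ref{lem:strip} with $w=w_n$ to the line through the origin and $X$. We obtain a center with $|Y_k|\le w_{n+1}/P$ whose distance from this line exceeds $w_n$. Taking $C_0\ge\max\{A,4\pi\}$, this center is inner, and its distance from $X$ lies between $r/2$ and $2r$. As seen from $X$, its angle from the direction of the origin lies in the interval
\[
\left(\frac{w_n}{2r},\ \frac{\pi w_{n+1}}{Pr}\right].
\]
Successive intervals are separated by at least $w_{n+1}/(4r)\ge25/r$, while each of these discs subtends less than $2\pi/r$. Their arcs are therefore disjoint, and
\[
N(t)\ge\left\lfloor\frac{t-\ln100}{8\ln P}\right\rfloor .
\]

We may assume that $S$ exceeds a large multiple of $\ln K$, since otherwise there is nothing to prove. Then $N(t)\ge cS/\ln K$ for $S/2\le t\le S$. Integrating \eqref{eq:NB} over $\mathcal T\cap[S/2,S]$ and using \eqref{eq:intB} gives
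\[
\frac{cS^2}{\ln K}\le CK\ln K .
\]
Hence $S\le C\sqrt K\ln K$, which completes the proof of Theorem \ref{thm:main}.

\end{document}
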